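# Scale-Adaptive Optimization with and without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization when the right step size for each coordinate is unknown. If the objective is smooth with respect to a known diagonal matrix $D$, then $T$ accelerated gradient steps come within $O(\|u\|_D^2/T^2)$ of any comparator $u$. We ask whether this bound can be matched for the best $D$, without knowing it and without paying polynomially in the dimension $d$. For least squares, the answer depends on whether the method may use random bits. We first give a randomized method that attains the bound up to logarithmic factors, simultaneously for all $u$ and $D$. It needs no strong convexity and also applies to logistic regression. We then prove that every deterministic method needs $\Omega(d)$ gradients to reach even constant accuracy. Randomization therefore gives an exponential speedup for minimizing a convex quadratic from exact gradients. A gap remains under strong convexity. For standardized features with optimally rescaled condition number $\kappa$, the deterministic complexity is $\Theta(\kappa\log(1/\epsilon))$, while $\tilde O(\sqrt\kappa)$ randomized queries suffice.

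**Keywords:** convex optimization, oracle complexity, scale invariance, diagonal preconditioning, randomization.

## 1 Introduction

We consider minimizing a convex function $f$ on $\mathbb R^d$ whose curvature is bounded by a positive semidefinite matrix $A$. The main examples are linear models with data matrix $X$: least squares has $A=X^\top X$, and logistic regression has $A=\frac14X^\top X$. Every positive diagonal matrix $D\succeq A$ provides safe per-coordinate step sizes $1/D_{ii}$. With these step sizes, Nesterov's method started at the origin guarantees
$$f(x_T)-f(u)=O\big(\|u\|_D^2/T^2\big)\qquad\text{for all }u,\tag{1}$$
where $\|u\|_D^2=u^\top Du$.

The infimum of (1) over $D$ is a natural benchmark for adaptive gradient methods, since it does not depend on the units of the features. Standardizing the features does not attain it. Suppose that half of the features are copies of one unit vector, and the others are orthonormal and orthogonal to it. The features are then already standardized. For $u$ supported on the second half, a common step size gives $\|u\|_D^2=\frac d2\|u\|^2$, while the best $D$ gives $\|u\|^2$.

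Kunstner et al. (2023) posed the problem of competing with the best per-coordinate step sizes, and their solution pays polynomially in $d$. We determine whether such a price is necessary for least squares. The answer also bears on an older question: can random bits speed up convex minimization when gradients are exact? On the classical high-dimensional function classes they essentially cannot.

In Section 3 we give a randomized method that satisfies (1) up to logarithmic factors, for all $u$ and $D$ at once. In Section 4 we show that no deterministic method comes close, whatever its memory and computation. The table gives the resulting query counts for quadratics. Here $\kappa$ is the condition number after the best diagonal rescaling, and $\tilde O$ hides powers of logarithms of $d$, $\kappa$, $1/\epsilon$ and the range of the scales.

| Problem | Deterministic | Randomized |
|---|---|---|
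| Convex, error $\epsilon\lVert x^*\rVert_D^2$ with $\epsilon<1/8$ | $\Theta(d)$ | $\tilde O(1/\sqrt\epsilon)$ |
| Strongly convex, standardized, high dimension, relative error $\epsilon\le c/\kappa^2$ | $\Theta(\kappa\log(1/\epsilon))$ | $\tilde O(\sqrt\kappa)$ |

The lower bounds cover, among others, conjugate gradients, quasi-Newton methods, and the full-batch versions of AdaGrad, Adam and hypergradient descent, when these are initialized deterministically.

### 1.1 Related work

Diagonal AdaGrad (Duchi et al., 2011) adapts to the gradients in each coordinate, but its bound involves the $\ell_\infty$ diameter of the domain. Multidimensional backtracking (Kunstner et al., 2023) handles general smooth strongly convex functions. It contracts the error by a factor $1-1/(\sqrt{2d}\,\kappa)$ per accepted step, and may reject $\tilde O(d)$ steps. Online scaling (Gao et al., 2025) reaches the rate $1-1/\kappa$ asymptotically. Tyurin et al. (2026) report a bound with $\sqrt\kappa$ in the accuracy-dependent term, together with an additive term.

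For positive definite matrices, Jambulapati et al. (2020a) show that standardization gives condition number at most $\kappa^2$. They also find a near-optimal scaling with $\tilde O(\kappa^{3/2})$ randomized matrix-vector products. Jambulapati et al. (2023) ask whether this can be reduced to $\sqrt\kappa$, which would match a solver that knows the scaling. Our method solves the system at that cost, although it does not output a single scaling. Its guarantee also adapts to the comparator and allows singular $A$.

Lower bounds for randomized first-order methods go back to Nemirovski and Yudin (1983). See Woodworth and Srebro (2017) for Lipschitz functions and Braverman et al. (2020) for quadratics. Randomization is known to help for finite sums accessed one term at a time (Woodworth and Srebro, 2016), for eigenvalue estimation (Kuczyński and Woźniakowski, 1992), and for nonsmooth nonconvex problems (Jordan et al., 2023). We know of no earlier exponential separation for convex quadratic minimization with exact full gradients.

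We use several existing techniques. The coupling of a gradient step with an online learner is that of Allen-Zhu and Orecchia (2017). Our learner follows the scale-invariant algorithms of Kotłowski (2017) and Kempka et al. (2019): its potential is a steep function of each coordinate's cumulative gradient divided by a running scale. Sketched matrix potentials with multiplicative updates come from packing semidefinite programming (Allen-Zhu et al., 2016; Jambulapati et al., 2020b). The lower bounds use determinant-increasing swaps (Awerbuch and Kleinberg, 2008), the chain quadratic of Nesterov (2004), and a random partition revealed one part at a time, as in Balkanski and Singer (2018).

## 2 Problem Setup

Let $f$ be convex and differentiable, and let $A\succeq0$ satisfy
$$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac12\|y-x\|_A^2\qquad\text{for all }x,y.\tag{2}$$
A method interacts with $f$ as follows.

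> For $t=1,\dots,Q$, the method chooses a point $x$ and receives $f(x)$, $\nabla f(x)$ and $Ax$.
> It then outputs a point $\hat x$.

When $f$ is quadratic, we take $A$ to be its Hessian. Then $Ax=\nabla f(x)-\nabla f(0)$, so this is the ordinary first-order oracle. For logistic regression, a product with $A$ costs as much as a gradient, and $A=\nabla^2f(0)$. In both cases, $f$ is $1$-smooth in $\|\cdot\|_D$ exactly when $A\preceq D$.

The method is given a number $\rho\ge1$. We call a diagonal matrix $D$ *admissible* if
$$A\preceq D\qquad\text{and}\qquad\rho^{-1}I\preceq D\preceq I,$$
and we assume that one exists. The upper limit $I$ is a normalization of $f$. The range $\rho$ enters our bounds only through logarithms, and we remove it at the end of Section 3 when the data are explicit.

Products, ratios and powers of vectors are taken coordinate-wise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For an admissible $D$, we write $p$ for its vector of step sizes, $p_i=1/D_{ii}\in[1,\rho]$.

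To measure how safe a vector of step sizes $\pi\ge0$ is, define
$$\bar A=\tfrac12(A+\rho^{-1}I),\qquad B(\pi)=\operatorname{diag}(\pi)^{1/2}\bar A\operatorname{diag}(\pi)^{1/2},\qquad\Lambda(\pi)=\|B(\pi)\|.$$
Since $\Lambda(\pi)=\|\bar A^{1/2}\operatorname{diag}(\pi)\bar A^{1/2}\|$, the function $\Lambda$ is monotone, subadditive and positively homogeneous. From $\frac1{2\rho}I\preceq\bar A\preceq D$ we get
$$\Lambda(\mathbf 1)\le\Lambda(p)\le1,\qquad\pi_i\le2\rho\,\Lambda(\pi).\tag{3}$$

## 3 Randomized Methods

In this section we construct a method that competes with every admissible $D$.

### 3.1 Motivation

Let $\alpha_t=\eta t$ and $\Gamma_t=\sum_{s\le t}\alpha_s=\eta t(t+1)/2$. Given an iterate $x_{t-1}$ and a point $w_t$ proposed by an online learner, put
$$y_t=\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}w_t,\qquad g_t=\nabla f(y_t).$$
We have $\Gamma_ty_t=\Gamma_{t-1}x_{t-1}+\alpha_tw_t$, so convexity gives
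$$\Gamma_tf(y_t)-\Gamma_{t-1}f(x_{t-1})-\alpha_tf(u)\le\alpha_tg_t^\top(w_t-u).$$
Summing over $t$ yields
$$\Gamma_T\big(f(x_T)-f(u)\big)\le\sum_{t=1}^T\alpha_tg_t^\top(w_t-u)-\sum_{t=1}^T\Gamma_t\big(f(y_t)-f(x_t)\big).\tag{4}$$
The first sum is the learner's regret. The second is the progress made in passing from $y_t$ to $x_t$.

A scale-invariant learner keeps a cumulative gradient $h_i$ and a squared scale $V_i$ for each coordinate. Its regret is roughly
$$\sum_i|u_i|\sqrt{V_i}\le\tfrac12\|u\|_D^2+\tfrac12p^\top V,$$
which holds for all $D$ at once. However, such a learner must see the magnitudes of the next gradient before it chooses $w_t$. Here the gradient depends on $w_t$.

We replace this foresight by an invariant: the learner's effective step sizes $\pi$ always have small $\Lambda(\pi)$. When the invariant breaks, we inflate $V_i$ on some coordinates. This lowers both $\pi_i$ and the learner's potential, but raises $p^\top V$. We must choose the coordinates so that the fall in the potential pays for the rise, for every admissible $p$. This choice is our only use of randomness.

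### 3.2 The algorithm

Fix $T\ge1$ and a failure probability $\delta\in(0,1)$. Set
$$k=2\big\lceil\log_2(2^{21}Td^2\rho^2)\big\rceil,\quad C=64k,\quad R=4CTd\rho,\quad m=\Big\lceil16\ln\frac{204k^3Td}{\delta}\Big\rceil,\quad\eta=\frac1{10^5k^3}.$$
Since $k^2\le2^{k/2}$, we have
$$2^k\ge128\,CRd\rho.\tag{5}$$

> **Procedure** $\mathrm{Prune}(\pi,\omega)$. Repeat the following pass.
> 1. Draw independent $\xi_1,\dots,\xi_m\sim N(0,I)$. Let $\hat a_i=\frac1m\sum_l\big(B(\pi)^{k/2}\xi_l\big)_i^2$ and $\hat a=\sum_i\hat a_i$.
> 2. If $\hat a\le C^k/2$, return $\pi$.
> 3. Split $\{i:\pi_i\ge1,\ \hat a_i\ge\hat a/(4d)\}$ into classes according to $\lfloor\log_2(\pi_i\omega_i/\hat a_i)\rfloor$.
> 4. Choose a class $S$ maximizing $\sum_{i\in S}\hat a_i$, and halve $\pi_i$ for all $i\in S$.

A pass uses $mk/2$ queries. Call it *accurate* if each $\hat a_i$ is within a factor $2$ of $a_i=(B(\pi)^k)_{ii}$. Conditionally on the past, $\hat a_i$ is distributed as $a_i\chi_m^2/m$. Hence a pass is inaccurate with probability at most $2de^{-m/16}$. Lemmas 1–3 assume that all passes are accurate.

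**Lemma 1.** *Let $\pi,\omega\ge0$ with $\Lambda(\pi)\le4C$. Suppose that the entries $\omega_i$ with $\pi_i\ge1$ are positive and within a factor $R$ of one another. Then $\mathrm{Prune}(\pi,\omega)$ makes at most $34k^2$ passes and returns $\pi^+$ with $\Lambda(\pi^+)\le C$. If coordinate $i$ is halved $n_i$ times, then for every admissible $D$,*
$$\sum_in_ip_i\omega_i\le(\pi-\pi^+)^\top\omega.$$

The proof is in Appendix A. The same procedure finds good step sizes for a single gradient $g\ne0$. Put
$$\omega(g)=g^2+\frac{\|g\|^2}{2Cd\rho}\mathbf 1.$$
Start from $\pi^{(0)}=\mathbf 1$, and let $\pi^{(r)}=\mathrm{Prune}(2\pi^{(r-1)},\omega(g))$ for $r=1,\dots,2k$. Define $\mathrm{Rates}(g)$ to be the one among these $2k+1$ vectors that has the largest inner product with $\omega(g)$.

**Lemma 2.** *The vector $\pi^*=\mathrm{Rates}(g)$ satisfies $\Lambda(\pi^*)\le C$. For every admissible $D$,*
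$$p^\top\omega(g)\le4(\mathbf 1+\pi^*)^\top g^2.$$

The proof is in Appendix B. Our learner has potential $\sum_ih_i^{2k+2}/V_i^k$ and plays its gradient in $h$. Its effective step sizes are $\pi=(h^2/V)^k$.

> **Algorithm 1.** Initialize $x_0=h_0=V_0=\pi_0=0$. For $t=1,\dots,T$:
> 1. Set $w_t=(2k+2)\pi_{t-1}h_{t-1}$ and $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}w_t$.
> 2. Query $g_t=\nabla f(y_t)$. If $g_t=0$, output $y_t$ and stop.
> 3. Set $q_t=\mathbf 1+\pi_{t-1}+\mathrm{Rates}(g_t)$ and $x_t=y_t-\frac1{6C}q_tg_t$.
> 4. Set $h_t=h_{t-1}-\alpha_tg_t$, $\ V'=V_{t-1}+9k^2\alpha_t^2\omega(g_t)$ and $\pi'=(h_t^2/V')^k$.
> 5. Set $\pi_t=\mathrm{Prune}(\pi',h_t^2)$ and $V_{t,i}=2^{n_i/k}V_i'$, where $n_i$ counts the halvings of coordinate $i$ in this call.
>
> Output $x_T$.

Step 5 ensures that $\pi_t=(h_t^2/V_t)^k$ for $t\ge1$. If the algorithm stops in step 2, it has found a minimizer, so we assume that it does not. For the analysis, fix an admissible $D$ and define
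$$\Psi_t=\pi_t^\top h_t^2+p^\top V_t.$$

**Lemma 3.** *For every $t\ge1$ we have $\Lambda(\pi_t)\le C$ and*
$$\alpha_tg_t^\top w_t+\Psi_t\le\Psi_{t-1}+53k^2\alpha_t^2\,q_t^\top g_t^2.$$

The proof is in Appendix C. By (3) and (5), $\pi_{T,i}\le2C\rho\le2^k$, and hence $h_T^2\le2V_T$. It follows that
$$\Psi_T\ge\tfrac12p^\top h_T^2\ge h_T^\top u-\tfrac12\|u\|_D^2.$$
Summing Lemma 3 and using $h_T=-\sum_t\alpha_tg_t$ bounds the regret:
$$\sum_t\alpha_tg_t^\top(w_t-u)\le\tfrac12\|u\|_D^2+53k^2\sum_t\alpha_t^2q_t^\top g_t^2.\tag{6}$$

Next, $A\preceq2\bar A$ and $2\Lambda(q_t)\le2(1+2C)\le6C$. Therefore (2) gives
$$f(y_t)-f(x_t)\ge\frac{q_t^\top g_t^2}{12C}.\tag{7}$$
Our choice of $\eta$ ensures that $53k^2\alpha_t^2\le\Gamma_t/(12C)$. Substituting (6) and (7) into (4) leaves $\Gamma_T(f(x_T)-f(u))\le\frac12\|u\|_D^2$.

Each iteration calls Prune $2k+1$ times, so an accurate run has at most $102k^3T$ passes. We abort a run that exceeds this number or reaches an undefined step. By a union bound, all passes are accurate with probability at least $1-\delta$. This event does not involve $u$ or $D$. We have proved the following.

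**Theorem 4.** *Algorithm 1 makes $O(Tk^4m)$ queries. With probability at least $1-\delta$, its output satisfies*
$$f(\hat x)-f(u)\le\frac{10^5k^3\,\|u\|_D^2}{T^2}$$
*simultaneously for all $u\in\mathbb R^d$ and all admissible $D$. In particular, for $\epsilon\le1/2$, the error $\epsilon\|u\|_D^2$ is reached with $O\big(\epsilon^{-1/2}\log^7\frac{d\rho}{\epsilon\delta}\big)$ queries.*

Suppose in addition that $f(x)-f(x^*)\ge\frac1{2\kappa}\|x-x^*\|_D^2$ for all $x$, for some admissible $D$ and a known $\kappa$. Then a run with $T=\tilde O(\sqrt\kappa)$, centered at the current point, halves the error. Restarting gives relative error $\epsilon$ with $\tilde O(\sqrt\kappa)$ queries.

**Exact scale invariance.** If the diagonal of $A$ is known and positive, first rescale the coordinates so that $A_{ii}=1$. Then $A\preceq dI$, and every diagonal $D\succeq A$ has $D_{ii}\ge1$. Splitting the coordinates according to whether $D_{ii}\le d$ shows that $A\preceq2\min\{D,dI\}$, with the minimum taken entrywise. After dividing $f$ by $2d$ we may thus take $\rho=d$, losing a factor $2$ in the bound. The resulting method is unaffected by the units of the features and competes with every diagonal $D\succeq A$. For least squares and logistic regression it runs in time $\tilde O(T\cdot\mathrm{nnz}(X))$.

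## 4 Deterministic Methods

We now show that the random vectors in Prune cannot be dispensed with. Both lower bounds use quadratics and allow arbitrary queries.

### 4.1 Lower bound for convex quadratics

The hard objective asks for a vector whose average coordinate is $1$. After each query, the adversary picks a few coordinates that reproduce the average on all queries so far, and adds a stiff penalty supported on them. Every vector the method has tried then pays for its average. A vector supported on the remaining coordinates pays nothing.

**Theorem 5.** *Let $\rho=d^5$ and $Q+1\le d/4$. For every deterministic method making $Q$ queries, there are a convex quadratic $f$ on $\mathbb R^d$, a minimizer $x^*\neq0$ and an admissible $D$ such that*
$$f(\hat x)-f(x^*)\ge\tfrac18\|x^*\|_D^2.$$

The proof is in Appendix D. Since $d+1$ queries determine a quadratic, the deterministic complexity of reaching error $\frac1{10}\|x^*\|_D^2$ is $\Theta(d)$. By Theorem 4, a randomized method does so with $O(\log^7d)$ queries and success probability $1-1/d$.

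### 4.2 Lower bound under strong convexity

The instance in Theorem 5 is singular and its features are not standardized. A gap persists without either property. Call a quadratic *$\kappa$-standardized* if its Hessian satisfies $\frac12\le A_{ii}\le2$ for all $i$, and $D/\kappa\preceq A\preceq D$ for some diagonal $D$.

For such a quadratic, $\frac12\le D_{ii}\le2\kappa$, and so $\frac1{2\kappa}I\preceq A\preceq2\kappa I$. Conjugate gradients therefore reach relative error $\epsilon$ in $O(\kappa\log(1/\epsilon))$ queries. No deterministic method does better.

**Theorem 6.** *For every $\kappa\ge80$ and $Q\ge1$, there is a dimension $d\le\mathrm{poly}(\kappa,Q)\,e^{960Q/\kappa}$ with the following property. For every deterministic method making $Q$ queries, some $\kappa$-standardized quadratic on $\mathbb R^d$ has*
$$\frac{f(\hat x)-f(x^*)}{f(0)-f(x^*)}\ge\frac{e^{-12}}\kappa\,e^{-960Q/\kappa}.$$

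The proof is in Appendix E. It uses a chain in which the error falls by a constant factor only once in about $\sqrt\kappa$ links. Each link mixes coordinates that allow long steps with coordinates that do not, and separating them takes about $\sqrt\kappa$ queries.

For $\epsilon\le e^{-24}\kappa^{-2}$, the theorem gives a lower bound of $\Omega(\kappa\log(1/\epsilon))$ in dimension $\mathrm{poly}(\kappa/\epsilon)$. The restarted Algorithm 1, applied to $f/(2\kappa)$ with $\rho=4\kappa$, needs only $\tilde O(\sqrt\kappa)$ queries on the same class.

## 5 Conclusions

For least squares and logistic regression, a randomized method can match accelerated gradient descent with the best per-coordinate step sizes, up to logarithmic factors. A deterministic method cannot do so even for least squares. It needs $\Theta(d)$ queries in the convex case, and it loses acceleration in the standardized strongly convex case.

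Our upper bound uses products with a curvature bound $A$, and makes no claim for non-quadratic functions that offer only gradients. We have not optimized its constants or logarithmic factors. For strongly convex quadratics that are not standardized, Theorem 6 still applies, but we do not prove a matching deterministic upper bound.

## Appendix A. Proof of Lemma 1

The vector $\pi$ only decreases, so the hypotheses hold at every pass. Write $B=B(\pi)$ for the current matrix and $a=\operatorname{tr}B^k$. If the procedure returns, then $\|B\|^k\le a\le2\hat a\le C^k$, as claimed.

Consider a pass that does not return, so that $a>C^k/4$. Let $\Pi=\operatorname{diag}(\pi)$ and $G=\bar A^{1/2}\Pi\bar A^{1/2}$. The matrices $G$ and $B$ have the same spectrum, and
$$B^k=\Pi^{1/2}\bar A^{1/2}G^{k-1}\bar A^{1/2}\Pi^{1/2}.$$
Since $\Lambda(p)\le1$, it follows that
$$\sum_{i:\pi_i>0}\frac{p_i}{\pi_i}a_i\le\operatorname{tr}\big(\bar A^{1/2}\operatorname{diag}(p)\bar A^{1/2}G^{k-1}\big)\le\operatorname{tr}B^{k-1}\le a\Big(\frac da\Big)^{1/k}\le\frac{2a}C.$$
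The last two steps use Hölder's inequality and $4d\le2^k$. By accuracy,
$$\sum_{i:\pi_i>0}\frac{p_i}{\pi_i}\hat a_i\le\frac{8\hat a}C=\frac{\hat a}{8k}.\tag{8}$$

**The chosen class is heavy.** Coordinates with $\pi_i=0$ have $\hat a_i=0$. Since $p_i\ge1$, (8) shows that the coordinates with $\pi_i<1$ contribute at most $\hat a/4$ to $\hat a$. Those with $\hat a_i<\hat a/(4d)$ also contribute at most $\hat a/4$. The set in step 3 therefore contributes at least $\hat a/2$.

On this set, (3) gives $\pi_i\in[1,8C\rho]$. The ratios $\pi_i\omega_i/\hat a_i$ thus lie within a factor $8C\rho\cdot R\cdot4d\le2^{k-2}$ of one another, by (5). There are at most $k$ classes, so
$$\sum_{i\in S}\hat a_i\ge\frac{\hat a}{2k}.\tag{9}$$

**Each pass pays for its halvings.** For some $s>0$, all $i\in S$ satisfy $s\hat a_i\le\pi_i\omega_i<2s\hat a_i$. By (8) and (9),
$$\sum_{i\in S}p_i\omega_i\le2s\sum_{i\in S}\frac{p_i}{\pi_i}\hat a_i\le\frac{s\hat a}{4k}\le\frac s2\sum_{i\in S}\hat a_i\le\frac12\sum_{i\in S}\pi_i\omega_i.$$
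The right side is the decrease of $\pi^\top\omega$ in this pass. Summing over passes proves the inequality in the lemma.

**Termination.** The inequality of Lieb and Thirring (1976) states that
$$\operatorname{tr}(H^{1/2}BH^{1/2})^k\le\operatorname{tr}(H^kB^k)$$
for positive semidefinite $H,B$ and $k\ge1$. Take $H$ diagonal, with entries $\frac12$ on $S$ and $1$ elsewhere. By (9) and accuracy, $\sum_{i\in S}a_i\ge a/(8k)$. The new trace is therefore at most
$$a-\frac12\sum_{i\in S}a_i\le\Big(1-\frac1{16k}\Big)a.$$
Initially $a\le d(4C)^k$, and the procedure returns once $a\le C^k/4$. The number of passes is at most $2+16k\ln(4d\cdot4^k)\le34k^2$. ∎

## Appendix B. Proof of Lemma 2

The entries of $\omega=\omega(g)$ are positive and within a factor $1+2Cd\rho\le R$ of one another. By induction, Lemma 1 applies to every call and gives $\Lambda(\pi^{(r)})\le C$. In particular, $\pi_i^{(r)}\le2C\rho\le2^k$.

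Each coordinate starts at $1$ and is doubled $2k$ times, so it is halved at least $k$ times in total. Summing Lemma 1 over the calls gives
$$k\,p^\top\omega\le\sum_{r=1}^{2k}2\,(\pi^{(r-1)})^\top\omega\le4k\,(\pi^*)^\top\omega.$$
Finally, $\sum_i\pi_i^*\le2Cd\rho$, so $(\pi^*)^\top\omega\le(\pi^*)^\top g^2+\|g\|^2$. ∎

## Appendix C. Proof of Lemma 3

Assume inductively that $\Lambda(\pi_{t-1})\le C$. This holds for $t=1$.

**Step 4 of the algorithm.** Fix a coordinate. Write $h,V,\pi$ for its values at time $t-1$, and $h',V',\pi'$ for its values after step 4. Let $w=w_{t,i}$ and $\gamma=\alpha_tg_{t,i}$, so that $h'=h-\gamma$. We claim that
$$\gamma w+\pi'h'^2\le\pi h^2+17k^2(1+\pi)\gamma^2,\qquad\pi'\le e\pi+1.\tag{10}$$

Suppose first that $|h|>2k|\gamma|$. Then $t\ge2$ and $V>0$. The function $\psi(z)=z^{2k+2}/V^k$ has $\psi(h)=\pi h^2$ and $\psi'(h)=w$. For $z$ between $h$ and $h'$,
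$$(z^2/V)^k\le\big(1+\tfrac1{2k}\big)^{2k}\pi\le e\pi.$$
Since $V'\ge V$, this gives $\pi'\le e\pi$. Taylor's theorem gives
$$\pi'h'^2\le\psi(h')\le\pi h^2-\gamma w+e(k+1)(2k+1)\pi\gamma^2,$$
which implies (10).

Suppose next that $|h|\le2k|\gamma|$. Then $h'^2\le9k^2\gamma^2\le V'$, so $\pi'\le1$ and $\pi'h'^2\le9k^2\gamma^2$. Also $\gamma w\le(2k+2)\pi\cdot2k\gamma^2\le8k^2\pi\gamma^2$. Again (10) follows.

We return to vector notation. Lemma 2 gives $p^\top(V'-V_{t-1})\le36k^2\alpha_t^2q_t^\top g_t^2$. Adding this to the sum of (10) over the coordinates, we obtain
$$\alpha_tg_t^\top w_t+(\pi')^\top h_t^2+p^\top V'\le\Psi_{t-1}+53k^2\alpha_t^2q_t^\top g_t^2.\tag{11}$$

**Step 5 of the algorithm.** By (10), $\Lambda(\pi')\le eC+1\le4C$. If $\pi_i'\ge1$, then
$$\|h_t\|^2\ge h_{t,i}^2\ge V_i'\ge\frac{\sum_{s\le t}\alpha_s^2\|g_s\|^2}{2Cd\rho}\ge\frac{\|h_t\|^2}{2CTd\rho},$$
and $V_i'>0$. So Lemma 1 applies with $\omega=h_t^2$, and $\Lambda(\pi_t)\le C$.

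View each halving of $\pi_i$ as multiplying $V_i$ by $2^{1/k}$. A halving occurs only when the current $\pi_i$ is at least $1$, that is, when the current $V_i$ is at most $h_{t,i}^2$. It therefore raises $V_i$ by at most $h_{t,i}^2$. By Lemma 1,
$$p^\top(V_t-V')\le\sum_in_ip_ih_{t,i}^2\le(\pi'-\pi_t)^\top h_t^2.$$
Hence $\Psi_t\le(\pi')^\top h_t^2+p^\top V'$, and (11) completes the proof. ∎

## Appendix D. Proof of Theorem 5

Let $N=Q+1$. Denote the queries by $y_1,\dots,y_Q$ and the output by $y_N$. Put $\mu=\mathbf 1/d$ and $z_0=0$.

**Representing the average.** After seeing $y_t$, we choose a vector $z_t$ with
$$z_t^\top y_s=\mu^\top y_s\quad(s\le t),\qquad\|z_t\|^2\le Nd.\tag{12}$$
We do this so that all the $z_t$ are supported on one set $H$ of at most $2N$ coordinates.

Maintain a matrix $U$ whose $r$ orthonormal columns span the vectors seen so far. Also maintain a set $J$ of $r$ rows such that the submatrix $U_J$ is invertible. Initially both are empty and $\det U_J=1$. By Hadamard's inequality, $|\det U_J|\le1$ at all times.

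When the span grows, let $v$ be the new column. The residual $v-UU_J^{-1}v_J$ vanishes on $J$. It has norm at least $1$, because $v$ is orthogonal to the old columns. Add to $J$ a row where the residual has magnitude at least $d^{-1/2}$, and append $v$ to $U$. This multiplies $|\det U_J|$ by at least $d^{-1/2}$.

Then, while some entry $(i,l)$ of $UU_J^{-1}$ exceeds $\sqrt d$ in magnitude, replace the $l$th element of $J$ by $i$. By Cramer's rule, each such swap multiplies $|\det U_J|$ by more than $\sqrt d$.

The total number of swaps is thus at most the number of columns. Hence at most $2N$ rows ever belong to $J$, and we let $H$ be the set of these rows. Once the swaps for $y_t$ are finished, let $z_t$ be supported on $J$, with entries $\mu^\top UU_J^{-1}$. Then $z_t^\top U=\mu^\top U$ and $\|z_t\|_\infty\le\sqrt d$, which proves (12).

**The objective.** Define
$$f(y)=\frac12(1-\mu^\top y)^2+\frac N2\sum_{t=1}^N\big((z_t-z_{t-1})^\top y\big)^2.$$
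For $t>s$, (12) gives $(z_t-z_{t-1})^\top y_s=0$. The oracle's answer at $y_s$ therefore depends only on $z_1,\dots,z_s$. We can give this answer before choosing the later vectors, and it agrees with the final $f$. Since the method is deterministic, it produces the same sequence when run on $f$.

Let $\tau=\mu^\top y_N=\sum_t(z_t-z_{t-1})^\top y_N$. By Cauchy–Schwarz,
$$f(y_N)\ge\tfrac12(1-\tau)^2+\tfrac12\tau^2\ge\tfrac14.$$

Let $S$ be the complement of $H$, so that $|S|\ge d/2$. The point $x^*=\frac d{|S|}\mathbf 1_S$ has $f(x^*)=0$. The Hessian of $f$ is the sum of $\mu\mu^\top\preceq I/d$ and a matrix supported on $H\times H$ with norm at most $4N^3d\le d^4/16$. It is therefore dominated by the diagonal matrix $D$ with entries $1/d$ on $S$ and $d^4$ on $H$. Moreover, $\|x^*\|_D^2=d/|S|\le2$.

Thus $f(y_N)-f(x^*)\ge\frac18\|x^*\|_D^2$. Carrying out the construction with $f/d^4$ in place of $f$ makes $D/d^4$ admissible for $\rho=d^5$, and preserves this inequality. ∎

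## Appendix E. Proof of Theorem 6

We construct a random quadratic, and answer queries approximately while revealing it slowly. We then perturb the quadratic so that the answers become exact. Set
$$N=\Big\lfloor\sqrt{\kappa/80}\Big\rfloor,\quad M=\Big\lceil\frac{Q+2}{N+1}\Big\rceil,\quad\gamma=e^{-3M/N},\quad\Delta=\frac\gamma{2000N^5},\quad\nu=\Big\lceil\frac{Q+1}{\Delta^2}\Big\rceil,$$
and $d=2MN\nu$. Since $M\le Q/(N+1)+2$ and $N(N+1)\ge\kappa/160$, we have
$$\gamma^2\ge e^{-12}e^{-960Q/\kappa}.\tag{13}$$
This gives the stated bound on $d$.

### E.1 A random quadratic

Divide the coordinates into $M$ blocks of size $2N\nu$. Independently for each $j$, partition block $j$ uniformly at random into groups $Z_{j,1},\dots,Z_{j,N}$ of size $\nu$ and one group $S_j$ of size $N\nu$. Give each coordinate an independent uniform sign $\sigma_i$.

For a set $G$ of coordinates, let $\sigma_G$ be the sign vector restricted to $G$, and put
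$$\operatorname{av}_G(y)=\frac{\sqrt{N\nu}}{|G|}\,\sigma_G^\top y.$$
Define the linear functionals
$$z_{j,l}=\operatorname{av}_{Z_{j,l}},\qquad a_j=\operatorname{av}_{S_j},\qquad\bar z_j=\frac1N\sum_{l=1}^Nz_{j,l},\qquad\lambda_j=a_j-z_{j,N},\qquad s_j=a_j+\bar z_j.$$
The functional $s_j$ is twice $\operatorname{av}$ of the whole block, so it does not depend on the partition.

Let $E$ be the span of the vectors $\sigma_G$ over all groups $G$, and let $y_\perp$ be the component of $y$ orthogonal to $E$. Then
$$\|y\|^2=\|y_\perp\|^2+\sum_j\Big(a_j^2+\frac1N\sum_lz_{j,l}^2\Big).$$
With the conventions $z_{j,0}=0$ and $\lambda_0=0$, define a symmetric matrix $A_0$ by
$$y^\top A_0y=\|y_\perp\|^2+\sum_{j=1}^M\Big[N\sum_{l=1}^N(z_{j,l}-z_{j,l-1})^2+(\lambda_{j-1}-s_j)^2+\frac{\lambda_j^2}{N^2}\Big].\tag{14}$$
Let $b$ be the vector with $b^\top y=s_1(y)$, and let $f_0(y)=\frac12y^\top A_0y-b^\top y+\frac12$. Equivalently, $2f_0$ is the right side of (14) with $\lambda_0=1$.

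**Conditioning.** Write $y_S$ for the restriction of $y$ to $\bigcup_jS_j$, and $y_Z=y-y_S$. By Cauchy–Schwarz, $N\sum_l(z_{j,l}-z_{j,l-1})^2\ge\max_lz_{j,l}^2$. Together with $a_j^2\le2\lambda_j^2+2z_{j,N}^2$, this gives
$$y^\top A_0y\ge\tfrac12\|y_Z\|^2+\tfrac1{4N^2}\|y_S\|^2.$$
In the other direction, the first terms in the brackets of (14) sum to at most $4N^2\|y_Z\|^2$. The other two sum to at most
$$\sum_j\big(10a_j^2+6z_{j,N}^2+4\bar z_j^2\big)\le10\|y_S\|^2+10N\|y_Z\|^2.$$
Let $D_0$ be diagonal, with entries $1$ on $\bigcup_jS_j$ and $N^2$ elsewhere. We have shown that
$$\frac{D_0}{4N^2}\preceq A_0\preceq15D_0.\tag{15}$$

**The minimizer.** Let $x^0$ minimize $f_0$. Since $f_0\ge0$ and $f_0(0)=\frac12$, we have $\|x^0\|_{A_0}\le1$.

Use the $z_{j,l}$ and $\lambda_j$ as coordinates on $E$, so that $s_j=\lambda_j+z_{j,N}+\bar z_j$. Minimizing $2f_0$ over $y_\perp$ and all the $z_{j,l}$ leaves
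$$\sum_{j=1}^M\Big[c(\lambda_{j-1}-\lambda_j)^2+\frac{\lambda_j^2}{N^2}\Big],\qquad\lambda_0=1,$$
for a constant $c$ depending only on $N$. If $r^2=N\sum_l(z_{j,l}-z_{j,l-1})^2$, then $|z_{j,N}+\bar z_j|\le2r$. Hence $c\ge\min_{r\ge0}\{r^2+(1-2r)_+^2\}=\frac15$.

The stationarity equations are solved by
$$\lambda_j=\frac{\cosh\big(\beta(M+\frac12-j)\big)}{\cosh\big(\beta(M+\frac12)\big)},\qquad\text{where }\beta>0\text{ and }2\cosh\beta=2+\frac1{cN^2}.$$
Since $\beta^2\le2\cosh\beta-2\le5/N^2$, we get
$$\lambda_M(x^0)\ge e^{-\beta M}\ge\gamma.\tag{16}$$

### E.2 Revealing the quadratic

Index the pairs $(j,l)$, for $1\le j\le M$ and $0\le l\le N$, by $t=(j-1)(N+1)+l+1$. Let $\mathcal G_t$ be generated by the signs and partitions of the blocks before $j$, the signs of block $j$, and the groups $Z_{j,1},\dots,Z_{j,l}$.

Let $E_t\subseteq E$ be spanned by the vectors $\sigma_G$, where $G$ is a group of an earlier block, one of $Z_{j,1},\dots,Z_{j,l}$, or the whole of block $j$. Write $P_t$ for the projector onto $E_t$, and $W_t$ for the projector onto its orthogonal complement within $E$. Then $P_t$ is $\mathcal G_t$-measurable and $b$ is $\mathcal G_1$-measurable. We need two facts for $t<M(N+1)$.

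*(a) The matrix $A_0P_t$ is $\mathcal G_{t+1}$-measurable, and $\lambda_M$ vanishes on $E_t$.*

Take $y\in E_t$, and suppose first that $l<N$. Then $z_{j,l+1}=\dots=z_{j,N}=a_j$, so $\lambda_j=0$. All functionals of later blocks also vanish. The only squares in (14) that can be nonzero are those of earlier blocks, the differences $z_{j,l'}-z_{j,l'-1}$ with $l'\le l+1$, and $\lambda_{j-1}-s_j$. These functionals are determined by $\mathcal G_{t+1}$.

If $l=N$, then $j<M$. The squares that can be nonzero are those of blocks $1,\dots,j$ and $\lambda_j-s_{j+1}$. These are again determined by $\mathcal G_{t+1}$. In both cases, a vanishing square contributes nothing to $A_0y$, and $\lambda_M(y)=0$.

*(b) $\mathbb E[W_t\mid\mathcal G_t]\preceq I/\nu$.*

The matrix $W_t$ is block diagonal and vanishes on earlier blocks. On a later block, averaging over the signs removes the off-diagonal entries, and the diagonal entries are at most $1/\nu$.

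On block $j$, the matrix vanishes if $l=N$. Otherwise it is supported on the $(2N-l)\nu$ coordinates outside $Z_{j,1},\dots,Z_{j,l}$. After conjugation by the known signs, its conditional expectation commutes with permutations of these coordinates, annihilates constants, and has trace $N-l$. Its norm is therefore $(N-l)/((2N-l)\nu-1)\le1/\nu$.

### E.3 Answering the queries

The final objective will be $f(y)=\frac12y^\top Ay-b^\top y+\frac12$. We give $b$ to the method, so a query amounts to a product with $A$. Treat the output as query number $Q+1$. By Gram–Schmidt, we may assume that the queries $y_1,\dots,y_{Q+1}$ are orthonormal and that $\hat x$ lies in their span. Note that $Q+1<M(N+1)$.

Let $O_t$ be the projector onto the orthogonal complement of $y_1,\dots,y_{t-1}$. Put
$$\tilde v_t=y_t+(A_0-I)P_ty_t,\qquad v_t=O_t\tilde v_t+\sum_{s<t}(y_t^\top\tilde v_s)\,y_s,$$
and answer the $t$th query with $v_t$. By (a) and induction, $y_t$ is $\mathcal G_t$-measurable. By (b),
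$$\mathbb E\sum_{t\le Q+1}\|W_ty_t\|^2\le\frac{Q+1}\nu\le\Delta^2.$$
Fix signs and partitions for which
$$\sum_{t\le Q+1}\|W_ty_t\|^2\le\Delta^2.\tag{17}$$

The matrix $A_0$ acts as the identity on $E^\perp$. Hence $A_0y_t-\tilde v_t=(A_0-I)W_ty_t$, which has norm at most $15N^2\|W_ty_t\|$ by (15).

Extend the queries to an orthonormal basis $y_1,\dots,y_d$. Define a symmetric matrix $A$ by setting, for $s\ge t$,
$$y_s^\top Ay_t=\begin{cases}y_s^\top\tilde v_t,&t\le Q+1,\\ y_s^\top A_0y_t,&t>Q+1.\end{cases}$$
Then $Ay_t=v_t$ for all $t\le Q+1$. Since the method is deterministic, its run on $f$ is exactly the simulated run.

Bounding the spectral norm by the Frobenius norm gives
$$\|A-A_0\|\le\sqrt2\cdot15N^2\Delta\le22N^2\Delta.$$
Since $A_0\succeq I/(4N^2)$, we obtain
$$(1-\vartheta)A_0\preceq A\preceq(1+\vartheta)A_0,\qquad\vartheta=88N^4\Delta\le\frac\gamma{22N}.\tag{18}$$
By (15), $D_0/(5N^2)\preceq A\preceq16D_0$. As $80N^2\le\kappa$, the matrix $D=16D_0$ satisfies $D/\kappa\preceq A\preceq D$.

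The projection of a standard basis vector onto $E$ has squared norm at most $1/\nu$. Thus
$$|A_{ii}-1|\le15N^2/\nu+22N^2\Delta\le0.02,$$
and $f$ is $\kappa$-standardized.

### E.4 The error of the output

The functional $\lambda_M$ has norm $\sqrt{N+1}$. It vanishes on $E^\perp$ and, by (a), on $E_t$ for $t\le Q+1$. So $\lambda_M(y_t)=\lambda_M(W_ty_t)$, and (17) gives
$$|\lambda_M(\hat x)|\le\sqrt{N+1}\,\Delta\|\hat x\|\le3N^2\Delta\|\hat x\|_{A_0}\le\frac\gamma2\|\hat x\|_{A_0}.$$

Let $r=\|\hat x-x^0\|_{A_0}$. By (14), $|\lambda_M(y)|\le N\|y\|_{A_0}$ for all $y$. Using (16) and $\|x^0\|_{A_0}\le1$, we get
$$Nr\ge\gamma-\frac\gamma2(1+r),\qquad\text{and hence}\qquad r\ge\frac\gamma{3N}.$$

The minimizer of $f$ is $x^*=A^{-1}b=A^{-1}A_0x^0$. By (18),
$$\|x^*-x^0\|_{A_0}\le\frac\vartheta{1-\vartheta}\le\frac\gamma{21N}.$$
Therefore $\|\hat x-x^*\|_{A_0}\ge2\gamma/(7N)$ and $\|x^*\|_{A_0}\le22/21$. Applying (18) once more,
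$$\frac{f(\hat x)-f(x^*)}{f(0)-f(x^*)}=\frac{\|\hat x-x^*\|_A^2}{\|x^*\|_A^2}\ge\frac{21}{23}\Big(\frac{21}{22}\Big)^2\frac{4\gamma^2}{49N^2}\ge\frac{\gamma^2}{16N^2}\ge\frac{\gamma^2}\kappa.$$
The theorem follows from (13). ∎
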